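# On Separating the Edges of a Hidden Hypergraph

Claude

*Autonomous unpublished manuscript*

**Abstract.** D'yachkov, Vorobyev, Polyanskii and Shchukin gave a two-stage algorithm that learns almost all hypergraphs with $t$ vertices and $s$ edges of size $\ell$. Its first stage separates the edges: it finds a partition of the vertices into $s$ parts with one edge inside each part. This takes about $s^{s\ell+1}\ln(1/\varepsilon)/s!$ edge-detecting queries, where $\varepsilon$ is the fraction of failures. We determine how short that stage can be. Fix $\ell\ge2$, and let $t\to\infty$ and then $s\to\infty$. If the answers must prove that the partition is correct, the optimal number of non-adaptive queries is
$$s\big((2\ell-1)\log_2 s+\ell\log_2(1/\varepsilon)\big)(1+o(1)),$$
uniformly in $0<\varepsilon\le1/2$. This is more than twice the counting bound $(\ell-1)s\log_2s$. For fixed $\varepsilon$ we attain the counting bound asymptotically in two stages if $\ell\ge3$, and in three stages if $\ell=2$. If the partition may be guessed, two stages suffice for every $\ell\ge2$, while one stage still needs at least $2-o(1)$ times the counting bound as $\varepsilon\to0$.

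## I. Introduction

### A. Notations and Definitions

We write $[t]=\{1,\dots,t\}$ and identify a hypergraph on $[t]$ with its set of edges, which are non-empty subsets of $[t]$. The family $\mathcal F(t,s,\ell)$ consists of the hypergraphs with at most $s$ edges, each of size at most $\ell$. A member is *uniform* if all its edges have size $\ell$. The subfamily $\mathcal M(t,s,\ell)$ of *matchings* consists of the uniform members with exactly $s$ pairwise disjoint edges. As $t\to\infty$, almost all members of $\mathcal F(t,s,\ell)$ are matchings.

An *edge-detecting query* [2] is a set $S\subseteq[t]$. It is positive, with answer 1, if it contains an edge of the hidden hypergraph, and negative otherwise. A partition $[t]=V_1\sqcup\dots\sqcup V_s$ is *good* for $H\in\mathcal F(t,s,\ell)$ if each part contains an edge of $H$. The binary entropy function is denoted by $h$.

### B. Statement of the Problem

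The two-stage algorithm of [1] first finds a good partition and then learns the $s$ edges in parallel, each inside its own part. The length of the first stage need not depend on $t$, but in [1] it is superexponential in $s$. We ask for its optimal value.

An algorithm *separates* a matching $H$ if a single partition is good for all matchings that give the same answers as $H$. This parallels [1], where a hypergraph counts as found when no other one fits the answers, and the first stage of [1] has this property. The separating algorithms constructed below even give a partition that is good for all members of $\mathcal F(t,s,\ell)$ fitting the answers. Our results therefore hold under that stricter definition too.

Let $N^{na}(t,s,\ell,\varepsilon)$ be the least number of queries in a non-adaptive algorithm that separates at least a fraction $1-\varepsilon$ of $\mathcal M(t,s,\ell)$. Put
$$N^{na}(s,\ell,\varepsilon)=\limsup_{t\to\infty}N^{na}(t,s,\ell,\varepsilon).$$
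For adaptive algorithms we define $N^{a}(s,\ell,\varepsilon)$ likewise, counting queries in the worst case. Throughout, $\ell\ge2$ is fixed and $0<\varepsilon\le1/2$.

It was conjectured in [1] that adaptivity gives no asymptotic gain in learning almost all hypergraphs. We show that it gains a factor of more than two in separating them. Section II reviews earlier work. Section III determines $N^{na}(s,\ell,\varepsilon)$ asymptotically. Section IV treats multistage algorithms and algorithms that may guess the partition.

## II. Previous Results

For $\ell=1$, a good partition is a minimal perfect hash function for the set of defectives, and Theorem 1 below is the analogue of the volume bound for perfect hashing [3]. Wu et al. [4] studied how to find such a partition by group tests, as a way to resolve conflicts in a multiple-access channel. We do not treat the case $\ell=1$.

For graphs, Abasi and Bshouty [5] hash the vertices into $\mathrm{poly}(s)$ classes and learn the quotient graph in one stage of $O(s^2\log s)$ queries. Our upper bounds use this idea. A random graph or uniform hypergraph with $M$ vertices and about $s$ edges can be learned with $O(s\log M)$ non-adaptive queries [6], [7], and recent work [8], [9] speeds up the decoding. Together with hashing, these results point to the order $s\log s$, but they do not give the optimal constant. For example, the best upper bound of [6] at $M=s^2$ is $3e\,s\ln s\approx5.65\,s\log_2s$, whereas Theorem 2 gives $3s\log_2 s$ for graphs. Our random coding lemmas adapt the group testing arguments of Malyutov [10] and of Scarlett and Cevher [11].

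We know of no earlier lower bound for separation with $\ell\ge2$ beyond counting. In ordinary group testing, one stage can fall short of the counting bound because some items are masked by others [12]. The obstruction here is different: a non-adaptive algorithm must locate most edges so precisely that the remaining edges avoid all their possible positions.

### A. Disjoint Positive Queries

The first stage of [1] queries all parts of $n$ random partitions and succeeds if it sees $s$ pairwise disjoint positive queries. It fails with probability at most $(1-s!/s^{s\ell})^n$, which gives the length quoted in the abstract.

No non-adaptive design with this stopping rule has nearly linear length. Among $s$ disjoint queries, at least $s/2$ have size at most $2t/s$. Hence the expected number of edges of a random matching that lie in queries of such size is at least $(1-\varepsilon)s/2\ge s/4$. With $N$ queries this expectation is at most $sN(2/s)^\ell$, so $N\ge(s/2)^\ell/4$. A shorter first stage has to infer the partition without querying its parts.

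## III. Non-Adaptive Separation of a Hidden Hypergraph

We start with the counting bound.

**Theorem 1.** *For every $s\ge2$,*
$$N^{a}(s,\ell,\varepsilon)\ge\log_2\frac{(1-\varepsilon)s^{s\ell}}{s!}\ge(\ell-1)s\log_2s-1.$$

**Proof of Theorem 1.** A partition with part sizes $t_1,\dots,t_s$ is good for $\prod_i\binom{t_i}{\ell}\le(t/s)^{s\ell}/(\ell!)^s$ matchings. There are $(1+o(1))t^{s\ell}/((\ell!)^ss!)$ matchings in all, and an algorithm with $N$ queries yields at most $2^N$ partitions. ∎

The main result is the following.

**Theorem 2.** *If $k,m\ge1$ are integers with $k+m=s$, then*
$$N^{na}(s,\ell,\varepsilon)\ge k\ell\log_2\frac{km\ell}{4\varepsilon}-\log_2k!-2.\tag{1}$$
*For fixed $\ell\ge2$ and $s\to\infty$, uniformly in $0<\varepsilon\le1/2$,*
$$N^{na}(s,\ell,\varepsilon)=s\big((2\ell-1)\log_2s+\ell\log_2(1/\varepsilon)\big)(1+o(1)).\tag{2}$$

The right side of (2) is asymptotically the logarithm of the number of matchings on $s^2/\varepsilon$ vertices. Thus separating in one stage costs as much as learning a hypergraph of that size completely. For fixed $s$, the choice $m=1$ in (1) shows that the failure probability of a first stage of length $N$ is $\Omega(2^{-N/((s-1)\ell)})$.

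**Proof of Theorem 2.**

*Lower bound.* Consider an algorithm with $N$ queries. We may assume that $N$ is at most the right side of (1), so that $N$ stays bounded as $t\to\infty$.

Call two vertices *twins* if they belong to the same queries. Let $V^*$ be the union of the twin classes that have at least $s\ell$ vertices. It misses at most $2^Ns\ell$ vertices. We view an array with $\ell$ columns and entries in $V^*$ as the hypergraph formed by its rows. Entries may repeat.

Suppose that a matching $H$ is separated by a partition $\Pi$. We claim:

(∗) Every $s\times\ell$ array $G$ with the same answers as $H$ has each row inside one part of $\Pi$, and different rows in different parts.

Replace the entries of $G$ by pairwise distinct twins. This gives a matching $G'$ with the same answers, so $\Pi$ is good for $G'$. Let $v\in e\in G'$ and let $v'\notin e$ be a twin of $v$. Transposing $v$ and $v'$ gives another matching with the same answers. One of its edges contains both $v'$ and the non-empty set $e\setminus\{v\}$. So the whole twin class of $v$ lies in the part containing $e$, which proves (∗).

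Now let $H$ be a random $s\times\ell$ array with independent uniform entries from $V^*$. As $t\to\infty$, it is a separated matching with probability at least $1-\varepsilon-o(1)$. Let $H_0$ consist of its first $k$ rows and $H_1$ of the other $m$ rows. Let $Z$ be the answer vector of $H_0$ alone.

For $z\in\{0,1\}^N$, let $A_z$ be the set of vertices that occur in some $k\times\ell$ array with answer vector $z$. Put $\alpha_z=|A_z|/|V^*|$.

Suppose that $H$ is separated by $\Pi$ and that $Z=z$. The answer vector of $H$ is the disjunction of those of $H_0$ and $H_1$. It is therefore unchanged when $H_0$ is replaced by any $k\times\ell$ array with answer vector $z$. By (∗), the rows of every such array occupy, one each, the $k$ parts not used by $H_1$. This has two consequences:
$$H_1\text{ has no entry in }A_z,\qquad \Pr(Z=z)\le k!\,(\alpha_z/k)^{k\ell}.\tag{3}$$
For the second, note that those $k$ parts cut $A_z$ into pieces of relative sizes $\beta_1,\dots,\beta_k$ with sum $\alpha_z$, and $\Pr(Z=z)\le k!\prod_i\beta_i^\ell$.

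Put $\alpha=4\varepsilon/(m\ell)\le1$. Call $z$ *light* if $\Pr(Z=z)\le k!(\alpha/k)^{k\ell}$, and let $\pi$ be the probability that $Z$ is light. If $Z$ is not light, then by (3) separation requires that $\alpha_Z>\alpha$ and that $H_1$ avoid $A_Z$. Since $H_1$ is independent of $Z$, this has conditional probability at most $(1-\alpha)^{m\ell}\le e^{-4\varepsilon}$. Hence
$$\varepsilon+o(1)\ge(1-\pi)(1-e^{-4\varepsilon})\ge1.7\,\varepsilon(1-\pi),$$
and so $\pi\ge1/4$ for large $t$. On the other hand, $\pi\le2^Nk!(\alpha/k)^{k\ell}$. This proves (1). Taking $m=\lceil s/\log_2s\rceil$ gives the lower bound in (2).

*Upper bound.* Fix $\delta\in(0,1)$. For $M\ge s\ell$, define $L$, $N$, $q$ and $p$ by
$$L=\log_2(M^\ell/s),\qquad N=\lceil(1+\delta)sL\rceil,\qquad(1-q)^s=\tfrac12,\qquad p^\ell=q.\tag{4}$$
Then $s\le2^L$, $M^\ell\le2^{2L}$ and $1/2\le sq\le\ln2$. As $s\to\infty$, we have $sq\to\ln2$ and $p\to0$.

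Let $S_1,\dots,S_N\subseteq[M]$ be independent queries, each containing every vertex independently with probability $p$. The next two lemmas concern these queries. In both, the threshold for "large $s$" does not depend on $M$.

**Lemma 1.** *For every $\eta\in(0,1)$ there is $\tau>0$ such that the following holds for large $s$ and every $H\in\mathcal M(M,s,\ell)$. With probability at least $1-2^{-L}$, every uniform $H'\in\mathcal F(M,s,\ell)$ with $|H\setminus H'|\ge\eta s$ disagrees with $H$ on more than $\tau N$ queries.*

*Proof.* Fix $H'$. Put $R=H\setminus H'$, $A=H'\setminus H$, $r=|R|$ and $x=r/s$. Note that $|A|\le r$.

A query has *type 0* if it contains no edge of $H$. It has *type 1* if it contains an edge of $R$ and no edge of $H\setminus R$. Let $a_i$ be the conditional probability that a query of type $i$ contains an edge of $A$. We first show that
$$a_1\le a_0+2\ell p.\tag{5}$$

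Draw a query $S^0$ conditioned on type 0. Independently, form $J\subseteq R$ by taking each edge with probability $q$, conditioned on $J\ne\varnothing$. Because the edges of $H$ are disjoint, $S^1=S^0\cup\bigcup_{e\in J}e$ is distributed as a query of type 1.

If $f\in A$ lies in $S^1$ but not in $S^0$, then $f$ meets some $e\in J$. At most $\ell$ edges $e\in R$ meet $f$, and each satisfies
$$\Pr(e\in J)=\frac{q}{1-(1-q)^r}\le\frac2r.$$
Given $e\in J$, a fixed vertex of the non-empty set $f\setminus e$ lies in $S^1$ with probability at most $p$. Summing over $f$ and $e$ gives (5).

Let $n_i$ be the number of queries of type $i$, and put $n=n_0+n_1$. By Hoeffding's inequality, except with probability $2^{s+1}e^{-2\tau^2N}$, we have
$$|n_0/N-1/2|\le\tau,\qquad|n/N-2^{x-1}|\le\tau\tag{6}$$
simultaneously for all $R\subseteq H$.

Condition on the types, assuming (6) for the given $R$, and let $d$ be the number of disagreements. For $\tau<1$ and $2\ell p\le\tau$, Markov's inequality for $\tau^d$, the weighted AM–GM inequality and (5) give
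$$\Pr(d\le\tau N)\le\tau^{-\tau N}(1-a_0+\tau)^{n_0}(a_1+\tau)^{n_1}\le\tau^{-\tau N}(1+3\tau)^N2^{-nh(n_0/n)}.$$
With $z=2^{-x}\in[1/2,1]$ we have
$$2^{x-1}h(2^{-x})-x=\frac{z\log_2z-(1-z)\log_2(1-z)}{2z}\ge0,$$
because the numerator is concave on $[1/2,1]$ and vanishes at both ends. By (6) and uniform continuity, $\Pr(d\le\tau N)\le2^{-N(x-\omega(\tau))}$, where $\omega(\tau)\to0$ as $\tau\to0$. Choose $\tau$ so that $\omega(\tau)\le\eta\delta/4$.

For a given $r\ge\eta s$, the number of hypergraphs $H'$ is at most
$$2^s(eM^\ell/r)^r\le(2e/\eta)^s\,2^{xN/(1+\delta)}.$$
The total failure probability is thus at most $2^{s+1}e^{-2\tau^2N}+s(2e/\eta)^s2^{-\eta\delta N/4}$. Since $N\ge sL$ and $L\ge\log_2s$, this is at most $2^{-L}$ for large $s$. ∎

**Lemma 2.** *There is $\eta_0=\eta_0(\delta)\in(0,1)$ such that the following holds for every fixed $D$ and large $s$. Let $H\in\mathcal F(M,s,\ell)$ be uniform, with exactly $s$ edges and maximum degree at most $D$. With probability at least $1-2s2^{-L/2}$, every other $H'\in\mathcal F(M,s,\ell)$ with the same answers is uniform and satisfies $|H\setminus H'|>\eta_0s$.*

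*Proof.* Let $f$ be an edge of $H$ or a non-empty set of size less than $\ell$. Condition on a query containing $f$. By Harris's inequality (decreasing events of independent variables are positively correlated), the query contains no edge of $H\setminus\{f\}$ with probability at least
$$(1-p)^{\ell D}(1-q)^s=1/2-o(1).$$

So a set of size less than $\ell$ lies in no negative query with probability at most $\exp(-Np^{\ell-1}/3)\le e^{-L/(6p)}$. There are at most $2^{2L}$ such sets. Except with probability $2^{-L}$, every $H'$ fitting the answers is therefore uniform.

Call a query *private* for $e\in H$ if $e$ is the only edge of $H$ that it contains. The number $X_e$ of such queries is binomial, with mean $\mu\ge(1+\delta/2)L(\ln2)/2$ for large $s$. Put $z=\delta/8$ and define $c>0$ by $z^{-c}=2^{\delta/8}$. Then
$$\Pr(X_e\le cL)\le z^{-cL}e^{-\mu(1-z)}\le2^{\delta L/8-(1+\delta/4)L/2}=2^{-L/2}.$$
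Except with probability $s2^{-L/2}$, every edge thus has at least $cL$ private queries.

Define $\eta_0$ by $(3\eta_0)^c=2^{-5}$. Let $H'\ne H$ be uniform, and define $R$, $A$ and $r$ as before. Then $r\ge1$. Suppose that $r\le\eta_0s$. A query is private for some edge of $R$ with probability at least $rq/3$. If $H'$ fits the answers, each such query contains an edge of $A$. Since
$$\sum_{e\in R,\ f\in A}\Pr(e\cup f\subseteq S_1)\le r^2q^2+r\ell Dqp,$$
such a query does so with conditional probability at most $3rq+3\ell Dp\le3\eta_0$.

Hence the probability that $H'$ fits the answers while the edges of $R$ have at least $crL$ private queries is at most $2^{-5rL}$. For each $r$ there are at most $s^rM^{\ell r}\le2^{3rL}$ choices of $H'$, and $\sum_{r\ge1}2^{-2rL}\le2^{-L}$. Adding the three failure probabilities proves the lemma. ∎

To finish, take $M=\lceil(s\ell)^2/\varepsilon\rceil$ and an independent uniformly random map $\varphi:[t]\to[M]$. Ask the queries $\varphi^{-1}(S_i)$. Any hypergraph $H'$ answers them as its image $\varphi(H')$ answers the $S_i$.

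Fix a matching $H$. The map $\varphi$ is injective on the $s\ell$ vertices of its edges with probability at least $1-\varepsilon/2$. In that case apply both lemmas to $\varphi(H)$, with $\eta=\eta_0$ and $D=1$. They show that $\varphi(H)$ is the only member of $\mathcal F(M,s,\ell)$ fitting the answers, except with probability
$$3s2^{-L/2}\le3s^{3/2}/M\le\varepsilon/2.$$
Then every $H'\in\mathcal F(t,s,\ell)$ fitting the answers has an edge in each of the $s$ disjoint sets $\varphi^{-1}(\varphi(e))$, $e\in H$. Adding the remaining vertices to one of these sets gives the required partition.

By averaging over $H$, some fixed choice of queries separates at least a fraction $1-\varepsilon$ of the matchings. Here $L=(2\ell-1)\log_2s+\ell\log_2(1/\varepsilon)+O(1)$. Since $\delta$ is arbitrary, (2) follows. ∎

## IV. Two Stages and the Concept of "Guessing" a Partition

In a multistage algorithm, the queries of each stage may depend on the answers of earlier stages. Define $N^{2st}$ and $N^{3st}$ as in Section I for algorithms with two and three stages.

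We also consider a weaker task. A *guessing* algorithm outputs a partition that must be good for the hidden matching in at least a fraction $1-\varepsilon$ of the cases, but the answers need not prove this. We mark the corresponding quantities with a tilde. Clearly $\widetilde N\le N$ for each type of algorithm, and the proof of Theorem 1 applies to guessing algorithms unchanged.

**Theorem 3.** *Fix $\ell\ge2$ and $0<\varepsilon\le1/2$. As $s\to\infty$, both $\widetilde N^{2st}(s,\ell,\varepsilon)$ and $N^{3st}(s,\ell,\varepsilon)$ equal $(\ell-1)s\log_2s\,(1+o(1))$. If $\ell\ge3$, so does $N^{2st}(s,\ell,\varepsilon)$.*

The proof of (1) used every matching that fits the answers, however unlikely. A different argument shows that one stage remains inferior when guessing is allowed.

**Theorem 4.** *Fix $\ell\ge2$ and $\gamma>0$. There are $\varepsilon_0>0$ and $s_0$ such that, for $\varepsilon\le\varepsilon_0$ and $s\ge s_0$,*
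$$\widetilde N^{na}(s,\ell,\varepsilon)\ge(1-\gamma)(\ell-1)\,s\log_2(s^2/\varepsilon).$$

If $s\to\infty$ and then $\varepsilon\to0$, the coefficient of $s\log_2s$ for non-adaptive guessing therefore lies between $2\ell-2$ and $2\ell-1$. We conjecture that it is $2\ell-1$, but have not proved this. We also leave open the value of $N^{2st}$ for $\ell=2$.

**Proof of Theorem 3.** Theorem 1 gives the lower bounds. For the upper bounds we describe randomized algorithms that succeed on each matching $H$ with probability $1-o(1)$. Averaging then fixes the random choices. An algorithm gives up rather than exceed its stated number of queries.

Fix $\delta,\eta\in(0,1)$ with $2\eta\le\eta_0(\delta)$. Put $M=\lceil s^{1+\delta}\rceil$ and $D=\lceil2/\delta\rceil$. Give each vertex $v$ an independent uniform *fine label* $\psi(v)=(\varphi(v),\chi(v))\in[M]\times[s]$, and call $\varphi(v)$ its *coarse label*. First moment bounds show that, with probability $1-o(1)$:

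1. the $s\ell$ vertices in the edges of $H$ have distinct fine labels;
2. the sets $\varphi(e)$, $e\in H$, are distinct and have size $\ell$;
3. at most $s^{1-\delta/2}$ of these sets meet another one;
4. $\varphi(H)$ has maximum degree at most $D$.

The respective failure probabilities are $O(s^{-\delta})$, $O(s^{-\delta})$, $O(s^{-\delta/2})$ and $O(s^{1-\delta D})$. Condition on labels with these properties.

The first stage asks the queries $\varphi^{-1}(S_i)$ with the parameters (4), so
$$N=(1+\delta)(\ell-1+\ell\delta)\,s\log_2s\,(1+o(1)).$$
For the analysis, replace the sets in property 3 by other sets to obtain a matching $H^\circ\in\mathcal M(M,s,\ell)$. The expected number of queries on which $H^\circ$ and $\varphi(H)$ disagree is at most $2s^{1-\delta/2}qN=o(N)$.

Apply Lemma 1 to $H^\circ$. With probability $1-o(1)$, the answers of $H^\circ$ are within Hamming distance $\tau N/2$ of the observed ones, and every uniform $H'\in\mathcal F(M,s,\ell)$ with this property satisfies
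$$|\varphi(H)\setminus H'|\le\eta s+s^{1-\delta/2}\le2\eta s.\tag{7}$$

*The case $\ell\ge3$.* Here $s2^{-L/2}\to0$. By (7) and Lemma 2, with probability $1-o(1)$ the only member of $\mathcal F(M,s,\ell)$ fitting the answers is $\varphi(H)$. The answers then prove that each set $\varphi^{-1}(g)$, $g\in\varphi(H)$, contains exactly one edge, with one vertex for each label in $g$.

The second stage treats only the sets $g$ in property 3. For each $a\in g$ and each binary digit of $\chi$, query $\varphi^{-1}(g)$ after removing those vertices of $\varphi^{-1}(a)$ whose digit is 0. These $o(s)$ queries determine the fine labels of the edges concerned.

Give each of these edges $e$ the part $\psi^{-1}(\psi(e))$, and give every other edge the part $\varphi^{-1}(\varphi(e))$. By property 1 these parts are disjoint, so they extend to a partition that separates $H$.

*The case $\ell=2$.* Choose $H'\in\mathcal M(M,s,2)$ whose answers are nearest to the observed ones. Call $e\in H$ *missed* if $\varphi(e)\notin H'$. By (7), at most $2\eta s$ edges are missed.

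The second stage queries $\varphi^{-1}(g)$ for every $g\in H'$, which determines $H'\cap\varphi(H)$. It also asks $\lceil512\eta s\ln s\rceil$ independent random queries. With $(\rho/2)^2=1/(16\eta s)$, each of them is formed as follows.

- Select each coarse label with probability $\rho$.
- Discard both labels of every $g\in H'$ that was selected entirely.
- Keep each fine label over a remaining coarse label with probability $1/2$.
- Query the vertices whose fine labels were kept.

Only missed edges can lie in such a query.

Call a pair $f$ of fine labels *admissible* if its coarse labels are distinct and do not form an edge of $H'$. The images of missed edges are admissible. Let $f$ be any other admissible pair. Condition on the success of the four coin tosses for its coarse and fine labels, which has probability $(\rho/2)^2$. Then:

- A label of $f$ is discarded with probability at most $2\rho$.
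- At most one missed edge has the same coarse labels as $f$. It lies in the query with probability at most $1/2$.
- At most $2D$ missed edges share exactly one coarse label with $f$. Each lies in the query with probability at most $\rho$.
- Some other missed edge lies in the query with probability at most $2\eta s(\rho/2)^2=1/8$.

So, for large $s$, a query keeps $f$ and is negative with probability at least $1/(64\eta s)$. There are at most $s^6$ admissible pairs. With probability at least $1-s^{-2}$, those kept by no negative query are exactly the images of the missed edges.

Give each missed edge $e$ the part $\psi^{-1}(\psi(e))$. For each $g\in H'\cap\varphi(H)$, take as a part what remains of $\varphi^{-1}(g)$. By property 1 these $s$ parts extend to a good partition. A third stage queries the $s$ parts, and positive answers prove that the partition is good.

Letting $\delta$ and $\eta$ tend to zero completes both cases. ∎

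**Proof of Theorem 4.** Consider a non-adaptive guessing algorithm with $N$ queries. Extend its output arbitrarily to all answer vectors, and write $\Pi(v)$ for the part containing $v$.

Let $(v_{ij})$ be an $s\times\ell$ array with independent uniform entries from $[t]$, whose rows we treat as edges. Let $B$ be the event that the output does not place the rows inside $s$ different parts. For large $t$ we have $\Pr(B)\le\varepsilon':=2\varepsilon$.

Put $m=\lceil s/\log_2s\rceil$ and $k=s-m$. Let $Z$ be the answer vector of the first $k$ rows, let $U=(v_{11},\dots,v_{k1})$, and let $H_1$ consist of the last $m$ rows. The output $\Pi$ is a function of $(Z,H_1)$. Choose $J\in[k]$ uniformly and independently, and put $x=v_{J2}$.

Since the entries are independent and the columns $2,\dots,\ell$ play symmetric roles,
$$N\ge\sum_{i=1}^k\sum_{j=2}^\ell I(v_{ij};Z\mid U)=(\ell-1)k\,I(x;Z,U,J)=(\ell-1)k\big(I(x;Z,U)+I(x;J\mid Z,U)\big).\tag{8}$$

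Outside $B$, the index $J$ is the only $i\le k$ with $\Pi(v_{i1})=\Pi(x)$. As $H_1$ is independent of $(J,x,Z,U)$, Fano's inequality gives
$$I(x;J\mid Z,U)\ge(1-\varepsilon')\log_2k-1.\tag{9}$$

For the other term, put
$$\lambda(w)=t\Pr(x=w\mid Z,U),\qquad K=\frac{m}{\varepsilon'\log_2s}.$$
Let $T$ be the event $\lambda(x)\le K$, and let $\beta=\Pr(T)$. Since $u\log_2u>-1$ for $u\ge0$,
$$I(x;Z,U)=\mathbb E\log_2\lambda(x)\ge(1-\beta)\log_2K-1.\tag{10}$$
It remains to show that $\beta$ is small.

Fix $j>k$. Let $F$ be the event that $\Pi(v_{j2})\ne\Pi(v_{j1})$, or that $\Pi(v_{j1})=\Pi(v_{i1})$ for some $i\le k$. This event is determined by $(Z,U,H_1)$, and it implies $B$.

Now *glue* rows $J$ and $j$ by overwriting $v_{j2}$ with $x$, and run the algorithm on the resulting array. Write $\Pr^*$ for probabilities in this experiment. The new law of $(Z,U,H_1)$ has density $\lambda(v_{j2})$ with respect to the old one. With $\hat\lambda=\lambda\cdot\mathbf 1[\lambda\le K]$, it follows that
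$$\mathbb E\big[\mathbf 1_B\,\hat\lambda(v_{j2})\big]\ge\Pr{}^*(F\cap T).$$

Exchanging rows $J$ and $j$ preserves the joint law of $J$ and the glued array. It also preserves the answers, and hence $\Pi$. Let $F'$ and $T'$ be the events $F$ and $T$ evaluated after the exchange.

At least one of $F$ and $F'$ always occurs. Otherwise $\Pi(v_{j1})=\Pi(x)=\Pi(v_{J1})$, which itself implies $F$.

Moreover, given $J$, $x$ and all other rows, rows $J$ and $j$ are independent and identically distributed. The events $T$ and $T'$ are then the same function of these two rows. By symmetry and Jensen's inequality,
$$\Pr{}^*(F\cap T)\ge\tfrac12\Pr{}^*(T\cap T')\ge\beta^2/2.$$

Return to the original array and put $W=\frac1m\sum_{j>k}\hat\lambda(v_{j2})$. Given $(Z,U)$, the $m$ terms are independent, with mean at most 1 and second moment at most $K$. Averaging over $j$ and applying the Cauchy–Schwarz inequality to $W-\mathbb E[W\mid Z,U]$ gives
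$$\beta^2/2\le\mathbb E[\mathbf 1_BW]\le\varepsilon'+\sqrt{\varepsilon'K/m}=\varepsilon'+(\log_2s)^{-1/2}.$$

Thus $\beta\to0$ as $\varepsilon\to0$ and $s\to\infty$. Also $k=(1-o(1))s$ and $\log_2K=(1-o(1))\log_2(s/\varepsilon)$. Substituting (9) and (10) into (8) proves the theorem. ∎

## References

[1] A. G. D'yachkov, I. V. Vorobyev, N. A. Polyanskii and V. Yu. Shchukin, "On multistage learning a hidden hypergraph," arXiv:1601.06705, 2016.

[2] D. Angluin and J. Chen, "Learning a hidden hypergraph," *J. Mach. Learn. Res.*, vol. 7, pp. 2215–2236, 2006.

[3] M. L. Fredman and J. Komlós, "On the size of separating systems and families of perfect hash functions," *SIAM J. Algebraic Discrete Methods*, vol. 5, 1984.

[4] S. Wu, S. Wei, Y. Wang, R. Vaidyanathan and J. Yuan, "Partition information and its transmission over Boolean multi-access channels," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

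[5] H. Abasi and N. H. Bshouty, "On learning graphs with edge-detecting queries," arXiv:1803.10639, 2018.

[6] Z. Li, M. Fresacher and J. Scarlett, "Learning Erdős–Rényi random graphs via edge detecting queries," arXiv:1905.03410, 2019.

[7] B. Austhof, L. Reyzin and E. Tani, "Non-adaptive learning of random hypergraphs with queries," arXiv:2501.12771, 2025.

[8] H. Pham and H. Ta, "A fast hierarchical splitting approach for non-adaptive learning of random hypergraphs," arXiv:2605.09970, 2026.

[9] H. Ta, "Non-adaptive learning of sparse Erdős–Rényi graphs via affine splitting," arXiv:2609.33704, 2026.

[10] M. B. Malyutov, "The separating property of random matrices," *Math. Notes*, vol. 23, 1978.

[11] J. Scarlett and V. Cevher, "Phase transitions in group testing," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2016.

[12] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth and P. Loick, "Optimal group testing," arXiv:1911.02287, 2019.
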